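# Rate of convergence of higher order methods at singular solutions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear system of equations, Singular Jacobian, Halley's method, Inexact methods, Optimal order

**Abstract.** Steihaug and Suleiman proved that methods which solve the quadratic Taylor model of a nonlinear system accurately enough converge cubically, provided the Jacobian is nonsingular at the solution. We extend their framework to singular solutions. The system must be sufficiently smooth and satisfy the usual second order regularity condition, and the dimension $r$ of the null space must be known. The extended methods evaluate the function and two derivatives at one point per iteration and keep the data from the preceding point. Their local Q-order is $(1+\sqrt{17})/2$ for $r=1$ and $1+\sqrt2$ for every $r\ge2$, whereas deflation gives order two. We obtain the corresponding orders for any number $p\ge2$ of derivatives. The error bounds do not depend on the number of unknowns. For bounds of this kind all these orders are optimal among deterministic methods with the same information and unlimited memory.

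## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and let $x^*$ be a solution of $F(x)=0$. We study iterations that evaluate $F$ and its first $p\ge2$ derivatives at one new point $x_k$ per step. These values determine the Taylor model

$$T_k(s)=\sum_{i=0}^p\frac1{i!}F^{(i)}(x_k)s^i .$$

For $p=2$, Steihaug and Suleiman [13] carried the forcing terms of inexact Newton methods [2] over to this model. They accept $x_{k+1}=x_k+s_k$ whenever

$$\|T_k(s_k)\|\le\eta_k\|F(x_k)\|,\qquad \|s_k\|=O(\|F(x_k)\|),\qquad \eta_k\le\eta<1. \tag{1}$$

Their main result [13, Theorem 1] assumes that $F\in C^3$ and that $F'(x^*)$ is nonsingular. It gives local convergence, with a rate governed by $\eta_k$. The rate is cubic for $\eta_k=O(\|F(x_k)\|^2)$, which covers the Halley class.

Nonsingularity cannot simply be dropped. For $F(x)=x^2$, the Chebyshev, Halley and super-Halley methods multiply the error by $3/8$, $1/3$ and $1/4$. For $F(x)=x^2+x^3$ and small $x_k<0$ we have $T_k(s)=F(x_k+s)-s^3$, so even an exact zero of the model leaves an error of about $|x_k|^{3/2}$.

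Reddien [11] proved linear convergence of Newton's method at singular solutions, and Kelley and Suresh [7] accelerated it. The tensor methods of Schnabel and Frank [12] were analysed by Feng, Frank and Schnabel [3], who obtained order $3/2$ over two or three steps for a null space of dimension one. For that case Karapetyants, Kolmogorov and Zapata [6] recently gave a superlinear homotopy endgame for polynomial systems. With second derivatives, quadratic convergence is restored by bordering [4], by deflation [9], and by the two-step method of Lee, Li and Zhi [8], whose regularity condition is the one used here. A deflated system contains $F'$, so the usual one-point methods applied to it have order $p$. We know of no published method that exceeds this order for general singular systems with the same information.

Let $r\ge1$ be the dimension of the null space of $F'(x^*)$. Under Assumptions 1 below we obtain the order

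$$\lambda_r=\begin{cases}\tfrac12\big(p-1+\sqrt{(p+1)^2+8}\,\big),&r=1,\\[2pt] \tfrac12\big(p+\sqrt{p^2+4}\,\big),&r\ge2,\end{cases} \tag{2}$$

with forcing terms $\eta_k=O(\|F(x_k)\|^p)$. For $p=2$ this is the condition for cubic convergence in [13].

Section 2 presents the extended framework and proves this rate. Section 3 shows, for each $p\ge2$ and each $r\ge1$, that no deterministic method has a higher order uniformly in $n$. Section 4 compares the rates.

## 2. Framework for singular problems

Norms are Euclidean norms and the operator norms they induce. Put $J=F'(x^*)$ and $K=\ker J$. Let $P$ and $Q$ be the orthogonal projectors onto $K$ and $\ker J^T$, and let $P^\perp=I-P$, $Q^\perp=I-Q$.

**Assumptions 1.** We have $F(x^*)=0$ and $r=\dim K\ge1$. In a ball around $x^*$, $F$ has bounded continuous derivatives up to order $p+2$ if $r=1$, and up to order $p+3$ if $r\ge2$. There are $\beta>0$ and a unit vector $c$ such that

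$$\|Ju\|\ge\beta\|u\|\quad(u\perp K),\qquad \|QF''(x^*)(Pc)u\|\ge\beta\|u\|\quad(u\in K). \tag{3}$$

We call $p$, $\beta$, the radius of the ball and the derivative bounds the *data* of the problem.

The second inequality in (3) is 2-regularity in the direction $\bar v=Pc/\|Pc\|$. It says that a certain polynomial in $c$, a determinant, is nonzero. So if it holds for one $c$, it holds for almost every $c$ with some $\beta>0$.

The algorithm takes $r$ and $c$ as input. Near $x^*$, $r$ is the number of singular values of the Jacobian below $\beta/2$. For $r=1$, the last right singular vector of the Jacobian can serve as $c$.

We modify (1) in three ways.

First, the model gets one more term. Put

$$\sigma=\|x_{k-1}-x_k\|,\qquad u=\frac{x_{k-1}-x_k}{\sigma},\qquad H=\frac{F^{(p)}(x_{k-1})-F^{(p)}(x_k)}{\sigma}.$$

Define a symmetric $(p+1)$-linear map $B_k$ by requiring, for $w\perp u$,

$$\begin{aligned}
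B_kw^{p+1}&=0,\qquad B_ku^{p+1-i}w^i=Hu^{p-i}w^i\quad(1\le i\le p),\\
B_ku^{p+1}&=\frac6{\sigma^2}\Big(F^{(p-1)}(x_{k-1})-F^{(p-1)}(x_k)-\sigma F^{(p)}(x_k)u\Big)u^{p-1}-2Hu^p .
\end{aligned} \tag{4}$$

Apart from the second line, this is the secant update of Welzel and Hauser [14] applied to the zero tensor. Adding such a term to the model is the idea of tensor methods [12].

Second, the model is corrected in its nearly singular components. For a matrix $A$ near $J$, let $\Pi(A)$ be the orthogonal projector onto the right singular subspace of its $r$ smallest singular values, and let $D(A)=A\,\Pi(A)$. Define

$$M_k(s)=T_k(s)+\frac{B_ks^{p+1}}{(p+1)!},\qquad G_k(s)=M_k(s)-\frac1{p+1}D\big(M_k'(s)\big)s. \tag{5}$$

The weight $1/(p+1)$, familiar from the Hermite–Obreshkov formulas, cancels the leading error of the model.

Third, each step stops a prescribed distance $t_{k+1}$ short of the predicted solution, along the estimated null space. Shortened steps were used for a similar purpose in [7].

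> **Algorithm 2.1: Framework**
>
> Given $y_1$, $r$, $c$ and $\lambda\in(1,\lambda_r]$.
>
> Put $\epsilon=\big(\|F(y_1)\|+\|D(F'(y_1))\|\big)^{1/4}$, and stop if $\epsilon=0$.
>
> Put $\omega_k=\epsilon^{\lambda^{k-1}}$ and $t_k=\epsilon\,\omega_k$ for $k\ge0$.
>
> Let $v_1$ be the unit vector along $\Pi(F'(y_1))c$. Evaluate the derivatives at $x_0=y_1+t_0v_1$.
>
> **For** $k=1,2,\dots$ **do**
>
> 1. Evaluate $F,\dots,F^{(p)}$ at $x_k=y_k+t_kv_k$.
> 2. Find $s_k$ with $\|G_k(s_k)\|\le\eta_k\|F(x_k)\|$ and $\|s_k+t_kv_k\|\le\epsilon^{1/4}t_k$.
> 3. Put $y_{k+1}=x_k+s_k$, and let $v_{k+1}$ be the unit vector along $-\Pi(M_k'(s_k))s_k$.

At a nonsingular solution $D=0$, and $B_k$ and the shifts are not needed. The residual test in step 2 is then the one in (1), and for $p=2$ the result of [13] applies.

The number $\lambda_r$ lies in $(p,p+1)$. It solves $(\lambda-p)(\lambda+1)=2$ if $r=1$, and $(\lambda-p)\lambda=1$ if $r\ge2$. Define

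$$a=0,\quad b=\frac{\lambda_1}{p\lambda_1+p+1}\le\frac1{p+1}\quad(r=1),\qquad\qquad a=b=\frac1p\quad(r\ge2).$$

For $1<\lambda\le\lambda_r$ we have

$$\lambda+a\le p+b+pb/\lambda,\qquad \lambda(1+b)\le(p+1)(1+b/\lambda), \tag{6}$$

$$\lambda+a\le\lambda(1+b)\le\lambda+a+1\le p+2. \tag{7}$$

Indeed, substitution gives equality in (6) at $\lambda=\lambda_r$, and the left sides increase with $\lambda$ while the right sides decrease. The inequalities (7) follow from $a\le b$, from $b(p+1)\le1+a$, and from $\lambda_r+a=p+1/\lambda_r+1/p<p+1$ when $r\ge2$.

In this section $C$ and the constants in $O(\cdot)$ depend only on the data, on $\lambda$, and on the constant $c_0$ of Theorem 1. The same is true of all smallness requirements. None of them depends on $k$ or $n$.

**Lemma 1.** *Let Assumptions 1 hold.*

1. *Near $J$, the maps $\Pi$ and $D$ are smooth, with first and second derivatives bounded by $C$. Moreover $\Pi(J)=P$, $D(J)=0$ and $D'(J)X=QXP$.*
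2. *For $v$ near $\bar v$ and all $h$, $\ \|h\|\le C\big(\|Jh\|+\|QF''(x^*)vh\|\big)$.*
3. *For $y$ near $x^*$, $\ C^{-1}\|y-x^*\|\le\|F(y)\|+\|D(F'(y))\|\le C\|y-x^*\|$.*

**Proof.** The formula $\Pi(A)=\frac1{2\pi i}\oint_{|\zeta|=\beta^2/2}(\zeta I-A^TA)^{-1}d\zeta$ gives the smoothness and the bounds. Let $\tilde\Pi(A)$ be the corresponding projector for $AA^T$. Then $D(A)=\tilde\Pi(A)A\,\Pi(A)$. Differentiating and using $JP=0=QJ$ proves part 1.

For part 2, (3) gives $\beta\|P^\perp h\|\le\|Jh\|$ and $\beta\|Ph\|\le\|QF''(x^*)\bar vh\|+C\|P^\perp h\|$. This proves the claim for $v=\bar v$, and a small change of $v$ is absorbed in the left side.

For part 3, put $h=y-x^*$. Then $F(y)=Jh+O(\|h\|^2)$ and $D(F'(y))\bar v=QF''(x^*)\bar vh+O(\|h\|^2)$. Part 2 gives the lower bound and part 1 the upper bound. $\square$

Thus $\epsilon$ is small when $y_1$ is near $x^*$, and $\|y_1-x^*\|\le C\epsilon^4$. Write $e_k=x_k-x^*$ and $\hat e_k=e_k/\|e_k\|$. We shall prove by induction that

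$$\|y_i-x^*\|\le\epsilon^{1/2}t_i,\qquad \|P^\perp\hat e_i\|\le\epsilon^{1/2}\omega_i^b,\qquad \|\hat e_i-\hat e_{i-1}\|\le\omega_{i-1}^b\qquad(1\le i\le k). \tag{8}$$

By (3), $\|Pc\|\ge1/C$, so $v_1=\bar v+O(\epsilon^4)$. Since $t_0\ge t_1=\epsilon^2$, both $\hat e_0$ and $\hat e_1$ equal $\bar v+O(\epsilon^2)$. Hence (8) holds for $k=1$.

Suppose that (8) holds for some $k$. Then $\|e_i\|=t_i(1+O(\epsilon^{1/2}))$ for $0\le i\le k$. Since $t_k/t_{k-1}\le\epsilon^{1-1/\lambda}$, we also get

$$\tfrac12t_{k-1}\le\sigma\le2t_{k-1},\qquad \|\hat e_k-\bar v\|\le C\epsilon^2+\sum_{i\ge0}\omega_i^b . \tag{9}$$

The last bound tends to zero with $\epsilon$, uniformly in $k$. From now on we omit the index $k$ on $t$, $\omega$, $M$ and $G$, and write $d=-e_k$ for the exact step.

**Lemma 2.** *Let Assumptions 1 and (8) hold, with $\epsilon$ small. Then $\|B_k\|\le C$ and*

$$\|Q^\perp G(d)\|\le C\epsilon^3\omega^{\lambda(1+b)},\qquad \|QG(d)\|\le C\epsilon^3\omega^{\lambda+a+1}.$$

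**Proof.** Put $\theta=\omega_{k-1}^b=\omega^{b/\lambda}$ and write $d=\alpha u+w$ with $w\perp u$. The parallelogram spanned by $e_k$ and $e_{k-1}$ has area $\sigma\|w\|$. By (8) this area is at most $\|e_k\|\|e_{k-1}\|\theta$. Hence (9) gives $\|w\|\le Ct\theta$. Also $\sigma\le2\theta^{1/b}$, so $\sigma\le2\theta^p$ in all cases and $\sigma\le2\theta^{p+1}$ if $r=1$.

Let $E=F^{(p+1)}(x_k)-B_k$ and $\psi(\tau)=F^{(p-1)}(x_k+\tau u)u^{p-1}$. The second line of (4) reads

$$B_ku^{p+1}=\frac6{\sigma^2}\big(\psi(\sigma)-\psi(0)-\sigma\psi'(0)\big)-\frac2\sigma\big(\psi'(\sigma)-\psi'(0)\big).$$

If $r=1$, then $\psi\in C^3$ and this equals $\psi''(0)+O(\sigma)$. If $r\ge2$, then $\psi\in C^4$, the terms in $\psi'''(0)$ cancel, and it equals $\psi''(0)+O(\sigma^2)$. In both cases $\|Eu^{p+1}\|\le C\theta^{p+1}$. Since $H=F^{(p+1)}(x_k)u+O(\sigma)$, we also have $\|B_k\|\le C$ and $\|Eu\|\le C\sigma\le C\theta^p$. Expanding $d=\alpha u+w$ now gives

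$$\|Ed^{p+1}\|\le C(t\theta)^{p+1},\qquad\|Ed^p\|\le C(t\theta)^p .$$

The model error is

$$R(s)=F(x_k+s)-M(s)=\frac{Es^{p+1}}{(p+1)!}+\tilde R(s),\qquad\|\tilde R^{(i)}(s)\|\le C\|s\|^{p+2-i}\quad(i=0,1,2). \tag{10}$$

Using $t\le\omega\le\theta^p$ and the homogeneity of the first term, we obtain

$$\|R(d)\|\le C\big((t\theta)^{p+1}+t^{p+2}\big),\qquad\|R'(d)\|\le C(t\theta)^p,\qquad\Big\|R(d)-\frac{R'(d)d}{p+1}\Big\|\le Ct^{p+2}.$$

Now $M(d)=-R(d)$ and $M'(d)=J-R'(d)$. By Lemma 1,

$$G(d)=-R(d)+\frac1{p+1}QR'(d)Pd+O(t^{2p+1}).$$

Write $Pd=d-P^\perp d$, where $\|P^\perp d\|\le Ct\omega^b$ by (8). It follows that

$$\|Q^\perp G(d)\|\le C\big((t\theta)^{p+1}+t^{p+2}\big),\qquad\|QG(d)\|\le C\big(t^{p+1}\theta^p\omega^b+t^{p+2}\big).$$

Insert $t=\epsilon\omega$ and $\theta=\omega^{b/\lambda}$, and apply (6) and (7). $\square$

Let $\mathcal B$ be the ball in step 2, with centre $s^0=-t_kv_k$ and radius $\epsilon^{1/4}t$. The next lemma shows that an admissible step exists and can be computed without further evaluations of $F$.

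**Lemma 3.** *Let Assumptions 1 and (8) hold, with $\epsilon$ small. Then $G$ has exactly one zero in $\mathcal B$, and the iteration $s\mapsto s-G'(s^0)^{-1}G(s)$ converges to it from $s^0$. If $s\in\mathcal B$ and $\|G(s)\|=O(\epsilon^3\omega^{\lambda+a+1})$, then $\Delta=s-d$ satisfies*

$$\|\Delta\|\le C\epsilon^2\omega^{\lambda+a},\qquad\|P^\perp\Delta\|\le C\epsilon^3\omega^{\lambda(1+b)}. \tag{11}$$

**Proof.** We have $\|s^0-d\|=\|y_k-x^*\|\le\epsilon^{1/2}t$. So $d\in\mathcal B$, and $\|s-d\|\le2\epsilon^{1/4}t$ on $\mathcal B$. By (10),

$$M'(s)=J+O(\|s-d\|+t^2),\qquad M''(s)=F''(x^*)+O(t)\qquad(s\in\mathcal B). \tag{12}$$

Differentiating (5) gives

$$G'(s)h=M'(s)h-\frac1{p+1}\Big(D(M'(s))h+\big(D'(M'(s))[M''(s)h]\big)s\Big).$$

From (12) and Lemma 1 we conclude that

$$\|G'(s)-A\|\le C(\|s-d\|+t^2),\qquad\text{where } A=J-\frac1{p+1}QF''(x^*)(Pd). \tag{13}$$

Here $Q^\perp A=J$ and $QA=\frac{\|e_k\|}{p+1}QF''(x^*)(P\hat e_k)$. By (9), part 2 of Lemma 1 applies with $v=P\hat e_k$. Thus $A$ is invertible and

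$$\|A^{-1}z\|\le C\big(\|Q^\perp z\|+\|Qz\|/t\big)\qquad(z\in\mathbb R^n). \tag{14}$$

Consequently $\|A^{-1}G'(s)-I\|\le C\epsilon^{1/4}$ on $\mathcal B$. Lemma 2, (7) and (14) give $\|A^{-1}G(d)\|\le C\epsilon^2\omega^{\lambda+a}\le C\epsilon t$.

The stated iteration therefore has Lipschitz constant $O(\epsilon^{1/4})$ on $\mathcal B$, and it moves $s^0$ by $O(\epsilon^{1/2}t)$. So it is a contraction of $\mathcal B$ into itself, which proves the first claim.

Next, $\|\Delta\|\le2\|A^{-1}(G(s)-G(d))\|$, and (14) gives the first bound in (11). Integrating (13) from $d$ to $s$ and applying $Q^\perp$ yields

$$J\Delta=Q^\perp\big(G(s)-G(d)\big)+O(\|\Delta\|^2+t^2\|\Delta\|).$$

The last term is $O\big(\epsilon^4(\omega^{2\lambda}+\omega^{\lambda+2})\big)$. Since $b\le1$ and $b\lambda\le2$, the second bound follows from Lemma 2 and (3). $\square$

**Theorem 1.** *Let Assumptions 1 hold with $p\ge2$, and let $1<\lambda\le\lambda_r$ and $c_0>0$. Suppose that each forcing term $\eta_k\ge0$ satisfies one of the conditions*

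1. *$\eta_k\le c_0\|F(x_k)\|^p$,*
2. *$\eta_k\|F(x_k)\|\le c_0\,\epsilon\,t_kt_{k+1}\omega_k^a$.*

*There is $\delta>0$, depending only on the data, $\lambda$ and $c_0$, such that Algorithm 2.1 is well defined whenever $0<\|y_1-x^*\|\le\delta$. For every choice of admissible steps,*

$$\tfrac12\,\epsilon^{1+\lambda^{k-1}}\le\|x_k-x^*\|\le2\,\epsilon^{1+\lambda^{k-1}},\qquad \epsilon\le C\|y_1-x^*\|^{1/4}\le\tfrac12. \tag{15}$$

*In particular $x_k\to x^*$ with Q-order $\lambda$:*

$$\|x_{k+1}-x^*\|\le2^{1+\lambda}\epsilon^{1-\lambda}\|x_k-x^*\|^\lambda .$$

*For $p=2$ and $\lambda=\lambda_r$, the order is $(1+\sqrt{17})/2$ if $r=1$ and $1+\sqrt2$ if $r\ge2$.*

**Proof.** The bounds (15) follow from (8) and Lemma 1, so it suffices to pass from $k$ to $k+1$ in (8). An admissible step exists by Lemma 3.

By (8), $\|F(x_k)\|\le C(\|P^\perp e_k\|+t^2)\le C\epsilon\omega^{1+b}$. By (6), $(p+1)(1+b)\ge\lambda+a+1$. So either condition on $\eta_k$ gives $\|G(s_k)\|\le C\epsilon^3\omega^{\lambda+a+1}$. For $\Delta=s_k-d=y_{k+1}-x^*$, the bounds (11) become

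$$\|\Delta\|\le C\epsilon\,t_{k+1}\omega^a,\qquad\|P^\perp\Delta\|\le C\epsilon^2t_{k+1}\omega_{k+1}^b. \tag{16}$$

This proves the first inequality in (8).

Put $\Pi_k=\Pi(M'(s_k))$. By (12) and Lemma 1, $\|\Pi_k-P\|\le C(\|\Delta\|+t^2)\le C\epsilon^2\omega_{k+1}^b$. Since $a\le b$,

$$-\Pi_ks_k=e_k-P^\perp e_k+(\Pi_k-P)e_k-\Pi_k\Delta=e_k+O(\epsilon^{1/2}\omega^at).$$

Hence $v_{k+1}$ is defined and $\|v_{k+1}-\hat e_k\|\le C\epsilon^{1/2}\omega^a$. Moreover $\|P^\perp v_{k+1}\|\le\|\Pi_k-P\|$. From $e_{k+1}=\Delta+t_{k+1}v_{k+1}$ and (16) we get

$$\|P^\perp\hat e_{k+1}\|\le C\epsilon^2\omega_{k+1}^b,\qquad\|\hat e_{k+1}-\hat e_k\|\le C\epsilon^{1/2}\omega^a. \tag{17}$$

This proves the second inequality in (8). It also proves the third if $r\ge2$, because then $a=b$.

If $r=1$, the second inequality places each of $\hat e_k$ and $\hat e_{k+1}$ within $2\epsilon^{1/2}\omega^b$ of $\bar v$ or $-\bar v$. By (17) the signs agree. So $\|\hat e_{k+1}-\hat e_k\|\le4\epsilon^{1/2}\omega^b\le\omega^b$. $\square$

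The second condition on $\eta_k$ allows the accuracy of the inner solve to be traded against the order $\lambda$. Note that the Q-factor depends on the starting point through $\epsilon$.

## 3. Optimality of the rates

A *deterministic method* is given $r$, $c$ and a starting point $x_0$. It chooses $x_{k+1}$ as an arbitrary function of these and of all the values $F^{(i)}(x_l)$ with $0\le i\le p$ and $0\le l\le k$. Algorithm 2.1, with a fixed rule for $s_k$, is such a method after its evaluation points are renumbered.

Order bounds at nonsingular solutions go back to Brent, Winograd and Wolfe [1] and Woźniakowski [15]. As in those works, we change the function without changing the values already seen. We place the changes in unused directions, following Nemirovsky and Yudin [10]. Jang and Ryu [5] recently proved lower bounds of this information-based kind for fixed point problems. The additional difficulty here is that every change must preserve the singularity.

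We first treat $r\in\{1,2\}$ and put $j=2/r$. In this section $C\ge1$ depends only on $p$. Write $\mathbb R^n=\mathbb R^r\oplus Y$ and let $\pi$ be the orthogonal projection onto $\mathbb R^r$. We start from $x_0=0$ and

$$F_0(\xi,y)=\big(\tfrac12\xi_1^2,\dots,\tfrac12\xi_r^2,\;y-z_0\big),\qquad z_0\in Y,\quad 0<\|z_0\|=\varrho\le1 .$$

A *stage* $k$ consists of the following objects:

- points $x_0,\dots,x_k$, with linear span $V$;
- a map $F_k$ with a zero $z$ at which $K=\ker F_k'(z)$ has dimension $r$;
- linear forms $f,g$ and a linear map $\Lambda:\mathbb R^n\to\mathbb R^r$, all vanishing on $V$;
- numbers $h,\phi,m\in(0,1]$.

With $\operatorname{vol}\Lambda=\sqrt{\det\Lambda\Lambda^T}$, they must satisfy

$$f(z)=g(z)=1,\qquad\Lambda z=0,\qquad g|_K=0,\qquad\Lambda|_K=\pi|_K, \tag{18}$$

$$\|f\|\le1/h,\qquad\|g\|\le1/m,\qquad\operatorname{vol}\Lambda\le1/\phi, \tag{19}$$

$$\max\{h^{p+1},h\phi\}\le m\le h. \tag{20}$$

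We also require a subspace $S$ of dimension $r+1+3k$ that contains $\mathbb R^r$, $z$ and $K$, such that $F_k-F_0$, $f$, $g$ and $\Lambda$ depend only on the component of their argument in $S$.

Stage $0$ is given by $z=z_0$, $f=g=\langle z_0,\cdot\rangle/\varrho^2$, $\Lambda=\pi$ and $(h,\phi,m)=(\varrho,1,\varrho)$.

Let $\gamma_k=2^{-k}\gamma_0$. Step $k$ will add homogeneous polynomials of degree $p+1$ and norm at most $C\gamma_k$, and will move the zero by at most $6\gamma_k$. We fix $\gamma_0\le1/24$ small, depending only on $p$. By induction, the derivatives of the current map are then bounded by $C$ on the unit ball around its zero, and its first two derivatives at the zero are close to those of $F_0$ at $z_0$. Since $F_0'(z_0)$ is the projector onto $Y$, the null space always has dimension at most $r$, and its vectors satisfy $\|u\|\le2\|\pi u\|$.

**Lemma 4.** *Let a stage $k$ and a point $x=x_{k+1}$ be given, with $n\ge4(k+1)+r+1$, and put $\gamma=\gamma_k$. There is a stage $k+1$ with the following properties.*

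*The difference $F_{k+1}-F_k$ is homogeneous of degree $p+1$, has norm at most $C\gamma$, and vanishes on $V$ together with its first $p$ derivatives. The new zero satisfies $\|z^+-z\|\le6\gamma h$. The new numbers are $(\gamma/C)(\bar h,\bar\phi,\bar m)$, where either*

$$\bar h=m,\qquad\bar\phi=h^p\phi,\qquad\bar m=h^pm, \tag{I}$$

*or*

$$h_*:=h^p\max\{h,\phi^j\}\le\bar h\le h,\qquad\bar\phi=h^{p+1}\phi/\bar h,\qquad\bar m=h^{p+1}. \tag{II}$$

**Proof.** Both triples satisfy (20), and multiplication by a number at most $1$ preserves (20). The construction has three parts.

*Moving the zero along the null space.* Let $\mu_1\ge\mu_r$ be the largest and smallest singular values of $\Lambda$. By (18) and (19), $\mu_r\ge1/2$ and $\mu_1\mu_r\le\phi^{-j}$. Take a unit vector $\xi\in\mathbb R^r$ with $\|\Lambda^T\xi\|=\mu_r$, and take $v\in K$ with $\pi v=\xi$. Choose $\tau$ with

$$|\tau|=\gamma h^p\phi^j\mu_r\le\gamma h^p/\mu_1\le2\gamma h^p,$$

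and choose its sign so that $|\langle\xi,\Lambda x\rangle-\tau g(x)|\ge|\tau g(x)|$. Put

$$\tilde z=z+\tau v,\qquad\tilde f=\frac f{1+\tau f(v)},\qquad\tilde\Lambda=\Lambda-\tau\xi g.$$

Then $\tilde z,\tilde f,g,\tilde\Lambda$ satisfy (18) with the same $K$. We have $\|\tilde f\|\le2/h$, and $\|\tau g\|\le\gamma\mu_r$ by (20). So the singular values of $\tilde\Lambda$ are at most twice those of $\Lambda$.

Define $L:\mathbb R^r\to\mathbb R^n$ by

$$L\pi u=-F_k'(\tilde z)u+(p+1)\tilde f(u)F_k(\tilde z)\qquad(u\in K),$$

and put

$$\tilde F=F_k-\tilde f^{\,p+1}F_k(\tilde z)+\tilde f^{\,p}L\tilde\Lambda .$$

Then $\tilde F(\tilde z)=0$ and $\tilde F'(\tilde z)K=0$. Since $\|F_k(\tilde z)\|\le C\tau^2$ and $\|L\|\le C|\tau|$, the added polynomial has norm at most $C(\tau^2h^{-p-1}+|\tau|\mu_1h^{-p})\le C\gamma$.

Let $\ell^\circ=\langle\xi,\tilde\Lambda\,\cdot\rangle$. Put $f^\circ=g-\frac{g(x)}{\ell^\circ(x)}\ell^\circ$, or $f^\circ=g$ if $g(x)=0$. This form vanishes on $V^+=V+\mathbb Rx$ and equals $1$ at $\tilde z$. By the choice of sign,

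$$\|f^\circ\|\le\frac1m+\frac{2\mu_r}{|\tau|}\le\frac3{\gamma h^p\phi^j}. \tag{21}$$

From here on we write $f$ and $\Lambda$ for $\tilde f$ and $\tilde\Lambda$.

*Moving the zero and the null space into new directions.* If $r=2$, choose an orthonormal basis $\ell,\ell'$ of the row space of $\Lambda$ with $\ell'(x)=0$, and write $\Lambda=\zeta\ell+\zeta'\ell'$ with $\zeta,\zeta'\in\mathbb R^2$. If $r=1$, write $\Lambda=\zeta\ell$ with $\|\ell\|=1$ and omit the terms in $\ell'$.

Choose orthonormal vectors $w_1,w_2,w_3$ orthogonal to $S+V^+$, and add them to $S$. For $w$ in their span we have $\tilde F(\cdot+w)=\tilde F+w$. With $\delta_1=\gamma h^{p+1}$, $\delta_2=\gamma h^pm$ and $\delta_3=\gamma h^p$, put

$$\begin{aligned}
F_{k+1}&=\tilde F-f^p\,(\delta_1f\,w_1+\delta_2g\,w_2+\delta_3\ell\,w_3),\\
z^+&=\tilde z+\delta_1w_1+\delta_2w_2,\\
u^+&=u+(p+1)\delta_1f(u)w_1+p\,\delta_2f(u)w_2+\delta_3\ell(u)w_3\qquad(u\in K).
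\end{aligned}$$

Substitution and (18) give $F_{k+1}(z^+)=0$ and $F_{k+1}'(z^+)u^+=0$. So the new null space is $K^+=\{u^+:u\in K\}$.

Every term of $F_{k+1}-F_k$ contains $p+1$ linear factors that vanish on $V$, and has norm at most $C\gamma$. Also $\|z^+-z\|\le2|\tau|+\delta_1+\delta_2\le6\gamma h$.

*Choosing the new forms.* The forms $\psi_i=\langle w_i,\cdot\rangle/\delta_i$ vanish on $V^+$. The available forms take the following values.

| | $f$ | $g$ | $\ell$ | $\psi_1$ | $\psi_2$ | $\psi_3$ |
|---|---|---|---|---|---|---|
| at $z^+$ | $1$ | $1$ | $0$ | $1$ | $1$ | $0$ |
| at $u^+$ | $f(u)$ | $0$ | $\ell(u)$ | $(p+1)f(u)$ | $pf(u)$ | $\ell(u)$ |

We need forms $f^+,g^+,\ell^+$ that vanish on $V^+$ and satisfy

$$f^+(z^+)=g^+(z^+)=1,\qquad \ell^+(z^+)=0,\qquad g^+(u^+)=0,\qquad \ell^+(u^+)=\ell(u).$$

Then $\Lambda^+=\zeta\ell^++\zeta'\ell'$ vanishes on $V^+$, (18) holds, and $\operatorname{vol}\Lambda^+\le\|\ell^+\|\operatorname{vol}\Lambda\le4\|\ell^+\|/\phi$. So (19) will follow from

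$$\|f^+\|\le\frac C{\gamma\bar h},\qquad\|g^+\|\le\frac C{\gamma\bar m},\qquad\|\ell^+\|\le\frac{C\phi}{\gamma\bar\phi}. \tag{22}$$

The form $\chi=(p+1)f-pg-\psi_1$ vanishes on $V$, $z^+$ and $K^+$. By (20), $\|\chi\|\le C/(\gamma h^{p+1})$. Its value at $x$ is $(p+1)f(x)-pg(x)$.

Suppose first that $|\chi(x)|<|f(x)|/2$. Then $|g(x)-f(x)|\ge|f(x)|/(2p)>0$. The forms

$$f^+=f+\frac{f(x)}{g(x)-f(x)}(f-g),\qquad g^+=(p+1)\psi_2-p\psi_1,\qquad\ell^+=\psi_3$$

have the required values and satisfy (22) with (I).

Otherwise $|f(x)|+|g(x)|\le C|\chi(x)|$, and we obtain (II). If $\chi(x)=0$, take $f^+=f$, $g^+=g$, $\ell^+=\psi_3$ and $\bar h=h$.

If $\chi(x)\ne0$, put $g^+=g-\frac{g(x)}{\chi(x)}\chi$, which has norm at most $C/(\gamma h^{p+1})$. Let $\nu=|\ell(x)/\chi(x)|$, and let $\bar h$ be the point of $[h_*,h]$ nearest to $\nu$.

- If $\nu\le h_*$, let $f^+$ be whichever of $\psi_1$ and $f^\circ$ has the smaller norm. By (21) this norm is at most $3/(\gamma\bar h)$.
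- If $\nu>h_*$, put $f^+=f-\frac{f(x)}{\ell(x)}\ell$. Its norm is at most $2/h+C/\nu\le C/\bar h$.
- If $\nu\ge h$, put $\ell^+=\psi_3$. Its norm is $\bar h/(\gamma h^{p+1})$.
- If $\nu<h$, put $\ell^+=\ell-\frac{\ell(x)}{\chi(x)}\chi$. Its norm is at most $1+\nu\|\chi\|\le C\bar h/(\gamma h^{p+1})$.

These forms have the required values, and (22) holds. $\square$

**Theorem 2.** *Let $p\ge2$, $r\ge1$, $N\ge1$, $n\ge4N+r+1$ and $0<\varrho\le1$. For every deterministic method started at $x_0=0$, there is a polynomial map $F:\mathbb R^n\to\mathbb R^n$ of degree at most $p+1$ with an isolated zero $x^*$ such that:*

1. *Assumptions 1 hold with $\dim K=r$ and with data that depend only on $p$ and $r$.*
2. *$\|x_0-x^*\|\le2\varrho$.*
3. *$\|x_k-x^*\|\ge\frac12(\kappa\varrho)^{\lambda_r^k}$ for $0\le k\le N$, where $\kappa>0$ depends only on $p$.*

**Proof.** Give the method $c=r^{-1/2}(1,\dots,1)\in\mathbb R^r$, and assume first that $r\le2$. At stage $k$, let $x_{k+1}$ be the point that the method chooses for $F_k$, and apply Lemma 4. Let $F=F_N$, and let $x^*$ be the zero at stage $N$. No step changes the values already seen, so the method produces $x_0,\dots,x_N$ when applied to $F$.

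The first two derivatives of $F$ at $x^*$ are within $C\gamma_0$ of those of $F_0$ at $z_0$. The Jacobians have equal rank, so the same is true of the projectors $P$ and $Q$. Hence (3) holds with $\beta=1/(2\sqrt r)$. Likewise $\|QF''(x^*)uu\|\ge\frac12\|u\|^2$ on $K$, so $x^*$ is isolated.

Let $z_k$ and $h_k$ be the values at stage $k$. Since $f(z_k-x_k)=1$, we have $\|x_k-z_k\|\ge h_k$. The $h_k$ decrease, so $\|x^*-z_k\|\le12\gamma_0h_k\le h_k/2$. This proves part 2 and gives $\|x_k-x^*\|\ge h_k/2$.

It remains to bound $h_k$ from below. Put $\lambda=\lambda_r$ and $q=\lambda-p\in(0,1)$. The equation for $\lambda_r$ says that $j(1-q)+q=\lambda q$. Define

$$W=\min\{h\phi^q,\;m^{(\lambda-1)/p}\}\le h,$$

and define $\bar W$ in the same way from $(\bar h,\bar\phi,\bar m)$. We claim that $\bar W\ge W^\lambda$.

In case (II),

$$\bar h\bar\phi^q=\bar h^{1-q}(h^{p+1}\phi)^q\ge(h^p\phi^j)^{1-q}(h^{p+1}\phi)^q=(h\phi^q)^\lambda\ge W^\lambda.$$

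Also $\bar m^{(\lambda-1)/p}\ge h^\lambda\ge W^\lambda$, because $\lambda\le p+1$.

In case (I), $\bar m^{(\lambda-1)/p}=h^{\lambda-1}m^{(\lambda-1)/p}\ge W^\lambda$, and

$$\bar h\bar\phi^q=m\,h^{pq}\phi^q\ge W^\vartheta,\qquad\vartheta=\frac p{\lambda-1}+\max\{1,pq\}.$$

We check that $\vartheta\le\lambda$. For $p=r=2$ we have $\vartheta=\sqrt2+1=\lambda$. For $p=2$ and $r=1$ we have $\vartheta<1.29+1.13<\lambda$. For $p\ge3$ we have $q\le2/(p+1)$, so $\vartheta\le\frac p{p-1}+\frac{2p}{p+1}\le p<\lambda$. This proves the claim.

Thus $W_{k+1}\ge(\gamma_k/C)^2W_k^\lambda$ and $W_0=\varrho$. Taking logarithms,

$$\log W_k\ge\lambda^k\Big(\log\varrho+2\sum_{i\ge0}\lambda^{-i-1}\log(\gamma_i/C)\Big).$$

The series converges, and part 3 follows.

For $r>2$, append to a problem with $r=2$ the equations $\frac12\xi_i^2=0$ in new unknowns $\xi_3,\dots,\xi_r$. A method for the enlarged system induces a deterministic method for the original one, to which we apply the case $r=2$. The enlarged system satisfies (3) with $\beta=1/(2\sqrt r)$, and its errors are at least as large. $\square$

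**Corollary 1.** *Fix $p\ge2$ and $r\ge1$. Consider estimates*

$$\|x_k-x^*\|\le C_1\rho^{\,\mu^k}\qquad(k\ge0,\ \ \|x_0-x^*\|\le\delta),$$

*valid for all $n$ and all problems satisfying Assumptions 1, where $C_1$, $\delta>0$ and $\rho\in(0,1)$ depend only on $r$ and the data. The largest $\mu$ for which some deterministic method has such an estimate is $\lambda_r$.*

**Proof.** Theorem 1 gives the estimate for $\mu=\lambda_r$. For $\mu>\lambda_r$, apply Theorem 2 with $\varrho=\min\{1,\delta/2\}$ and $k=N$, and let $N\to\infty$. $\square$

## 4. Comparison of the rates

Table 1 lists the orders obtained from one evaluation of $F,\dots,F^{(p)}$ per iteration. The last two columns are computed from (2). No numerical experiments are reported.

**Table 1.** Order of convergence per evaluation point.

| $p$ | Nonsingular solution | Deflation | Theorem 1, $r=1$ | Theorem 1, $r\ge2$ |
|---|---|---|---|---|
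| 2 | 3 | 2 | 2.562 | 2.414 |
| 3 | 4 | 3 | 3.449 | 3.303 |
| 4 | 5 | 4 | 4.372 | 4.236 |

By Corollary 1, the cubic rate of [13] cannot be kept at singular solutions uniformly in $n$, but less than the full order given up by deflation needs to be lost. The optimal order drops once more when the null space grows from one dimension to two, and it stays the same for all larger $r$.

These comparisons count evaluations of $F$ and its derivatives. They do not count the arithmetic spent on $G_k(s)=0$, and the number of inner iterations in Lemma 3 may grow with $k$. The optimality concerns bounds that are uniform in the number of unknowns. For a fixed $n$, Theorem 2 constrains only the first $\lfloor(n-r-1)/4\rfloor$ iterations and does not exclude a higher asymptotic order.
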